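# Polynomial lower bounds for the Levenberg–Marquardt method with arbitrary parameters and bounded step sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Many choices of the Levenberg–Marquardt parameter have been proposed for systems that satisfy only a Hölderian local error bound. We prove lower bounds that hold for all choices at once. For every odd $m$ we construct five polynomial equations in five unknowns with an isolated solution and an open cone of nearby starting points. From these points, every run with nonnegative parameters and step sizes in $[0,1]$ either leaves a fixed neighbourhood of the solution or has error at least of order $k^{-1/m}$. The same holds for any other prescribed bound on the step sizes, with a system depending on that bound.

We then consider semialgebraic maps with an isolated solution, a $v$-Hölderian Jacobian and a $\gamma$-Hölderian error bound, and step sizes in $[0,1]$. Parameters giving local linear convergence exist for all such maps if and only if $\gamma\ge 1/(1+v)$. Below this threshold, the exponent of the best worst-case iteration complexity is determined up to a factor $13/v$.

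**Keywords** System of nonlinear equations · Levenberg–Marquardt parameter · Hölderian local error bound · Lower complexity bound

**Mathematics Subject Classification** 65H10 · 65K05 · 90C30 · 90C60

## 1 Introduction

This paper concerns the numerical solution of

$$F(x)=0, \tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ has a continuous Jacobian $J$ and a nonempty solution set $X_*$. Norms are Euclidean, and $N(x_*,b)$ is the closed ball of radius $b$ about $x_*$.

The Levenberg–Marquardt (LM) method [1, 2] solves a regularized linear least-squares problem at each iteration. Much of its literature asks how the regularization parameter should be chosen. Under a Lipschitzian error bound, many choices converge quadratically. A general polynomial system satisfies only a Hölderian error bound, and when its exponent is small, the general convergence results give no linear rate. It is natural to ask whether a better choice of the parameter would give one.

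We show that no choice does, as long as the step sizes obey a bound fixed in advance. On the systems constructed here, reducing the error by a certain fixed factor takes polynomially many iterations from every starting point in an open cone near the solution. This holds even if the parameters are chosen with full knowledge of $F$, and even if the residual is allowed to increase.

Section 2 reviews the choices of the parameter and describes the class of methods. The systems are constructed in Sect. 3, and the lower bounds are proved in Sect. 4. Section 5 compares them with an attainable rate, and Sect. 6 concludes.

## 2 The Levenberg–Marquardt method with arbitrary parameters

The LM step at $x$ with parameter $\lambda>0$ is

$$d=-\left(J(x)^TJ(x)+\lambda I\right)^{-1}J(x)^TF(x). \tag{2}$$

It lies in the range of $J(x)^T$ and minimizes

$$\varphi(d)=\|F(x)+J(x)d\|^2+\lambda\|d\|^2. \tag{3}$$

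For $\lambda=0$ we take the minimizer of least norm, that is, the Gauss–Newton step. We write $F_k=F(x_k)$ and $J_k=J(x_k)$.

**Assumption 1** For some $x_*\in X_*$, $\gamma,v\in(0,1]$ and $C>0$, the following hold for all $x,y$ near $x_*$.

(a) $\operatorname{dist}(x,X_*)\le C\|F(x)\|^\gamma$.

(b) $\|J(x)-J(y)\|\le C\|x-y\|^v$.

For $\gamma=v=1$, quadratic convergence was proved by Yamashita and Fukushima [4] with $\lambda_k=\|F_k\|^2$, by Fan and Yuan [5] with $\lambda_k=\|F_k\|^\delta$, $\delta\in[1,2]$, and by Fischer [6] with $\lambda_k=\|J_k^TF_k\|$. Extending a choice of Ma and Jiang [7], Chen and Ma [3] used

$$\lambda_k=\theta\|F_k\|^\delta+(1-\theta)\|J_k^TF_k\|^\delta$$

and studied superlinear convergence under Assumption 1. Their conditions include $\gamma>1/(1+v)$; see [8–10] for related results. Ahookhosh et al. [8] also obtained local convergence for every analytic $F$ when the exponent in the parameter is small enough.

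Linear rates are known at special singular solutions: under 2-regularity, from starlike domains [11], and for overparameterized problems such as matrix factorization [12]. For gradient descent, Davis, Drusvyatskiy and Jiang [13] obtained a nearly linear rate from the step sizes alone, under fourth-order growth and a constant-rank condition. These results suggest that a suitable parameter rule might be fast for every $\gamma$.

In the other direction, Cartis, Gould and Toint [14] built slow examples for given methods by interpolation, and Yudin and Gasnikov [15] study lower complexity bounds for Gauss–Newton methods. The observation that a curved valley forces descent methods to take short steps goes back to Rosenbrock [16]; see also [17]. We use this idea, but it is not enough by itself, since a nonmonotone method may leave the valley and return. We know of no earlier result that excludes a linear rate for all LM parameters on one polynomial system with an isolated solution.

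We consider the following algorithm.

---

**Algorithm 1** The LM algorithm with arbitrary parameters

**Require:** $x_0\in\mathbb R^n$; an integer $K\ge1$. For $k=0,1,\dots$:

1. Choose any $\lambda_k\ge0$ and any $\alpha_k\in[0,K]$.
2. Compute the LM step $d_k$ at $x_k$ with parameter $\lambda_k$.
3. Set $x_{k+1}=x_k+\alpha_kd_k$.

---

With $K=1$ this includes both algorithms of [3], the damped Gauss–Newton method, and the LM method with a Euclidean trust region.

**Definition** A solution $x_*$ is *$(m,K)$-slow* if there are $c,b_1>0$ and a nonempty open cone $\mathcal C$ such that every run of Algorithm 1 with $x_0\in(x_*+\mathcal C)\cap N(x_*,b_1)$ has the following properties.

(i) $\|x_k-x_*\|\ge c\|x_0-x_*\|$ for all $k\le c\|x_0-x_*\|^{-m}$.

(ii) If the run stays in $N(x_*,b_1)$, then

$$\|x_k-x_*\|\ge c\min\left\{\|x_0-x_*\|,\ k^{-1/m}\right\}\qquad\text{for all }k\ge1.$$

## 3 Construction of the systems

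Fix an integer $K\ge1$ and real numbers

$$m>0,\quad 0<\kappa\le1,\quad p\ge1,\quad q\ge p+2\kappa+m,\quad N=1+\kappa+4m. \tag{4}$$

For $x=(w,z)\in\mathbb R^4\times\mathbb R$ with $w\ne0$, put $\zeta=\|w\|+\mathrm iz$. Using the principal branch, define real functions $r,u,s$ by

$$r+\mathrm iu=\zeta+\mathrm i\zeta^{1+\kappa},\qquad s=w_4/\|w\|. \tag{5}$$

Let $\mathcal W=\{x: 0<\|x\|<b_0,\ |z|<\|w\|\}$, where $b_0$ is so small that $\|x\|/2\le r\le2\|x\|$ on $\mathcal W$.

By the Cauchy–Riemann equations, $\nabla r$ and $\nabla u$ are orthogonal. Both lie in the plane spanned by $(w,0)$ and $(0,1)$, and $\nabla s$ is orthogonal to that plane. Moreover,

$$\|\nabla r\|=\|\nabla u\|=1+O(r^\kappa),\qquad \|\nabla s\|=\sqrt{1-s^2}/\|w\|. \tag{6}$$

Introduce the scaled variables $\chi=u/r$, $\xi=s/r^m$ and $a=u/r^N$, and the planar map

$$G(\xi,a)=\left(a(1+a^2),\ \ \xi(1+a^2)+21a(1-a)\right).$$

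Identifying $\mathbb R^2$ with $\mathbb C$, we define on $\mathcal W$

$$P=r^pG(\xi,a),\qquad F=\left(P^K,\ (r^{2\kappa}P)^K,\ r^{qK}\right)\in\mathbb C\times\mathbb C\times\mathbb R=\mathbb R^5. \tag{7}$$

**Remark 1** Informally, the curve $\xi=a=0$ is the floor of a valley leading to the solution $0$. The second block of $F$ looks redundant, but it prevents any LM step from changing $r$ much unless the iterate is near this floor. Since the surface $u=0$ is curved, a step that changes $r$ or $\xi$ substantially makes $a$ large. On the way back, the iterate is stopped by a local minimum of $|G(0,\cdot)|$ near $a=1$. Getting round it requires a change of $\xi$, which must be made in many short steps.

Put $W=1+a^2$, $V=1+3a^2$ and $S=2a\xi+21(1-2a)$. Then

$$G'=\begin{pmatrix}0&V\\W&S\end{pmatrix},\qquad M=G'^TG'=\begin{pmatrix}W^2&WS\\WS&V^2+S^2\end{pmatrix}.$$

The triangular map $G$ is a diffeomorphism of the plane with $G(0)=0$. Its Newton step $h=-G'^{-1}G$ is

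$$h_1=-\frac WV\,\xi-\frac{21a^2(1+2a-a^2)}{VW},\qquad h_2=-\frac WV\,a. \tag{8}$$

For $y\in\mathbb R^2$ let $(Ty)_i=(My)_i/M_{ii}$, that is,

$$(Ty)_1=y_1+\frac SW\,y_2,\qquad (Ty)_2=y_2+\frac{WS}{V^2+S^2}\,y_1 .$$

Let $g=Th$. Then $g_i$ is the Gauss–Newton step for $G$ in the $i$th variable alone. With absolute constants,

$$h_1=-\frac WV\xi+O(1),\quad g_1=-\xi+O(1),\quad \frac{|Sa|}{W}=O(1+|\xi|),\quad \frac{|WS|}{V^2+S^2}\le\frac12. \tag{9}$$

**Lemma 2** *There are $\xi_0,c_0\in(0,1)$ such that, for $|\xi|\le2\xi_0$,*

$$a+g_2\ge0.85\ \ (a\ge\tfrac23),\qquad a+h_2\ge1\ \ (a\ge2),\qquad |h_1|\ge c_0\ \ (\tfrac23\le a\le2).$$

**Proof** We have $a+h_2=2a^3/V$, which is at least $16/13$ for $a\ge2$.

Let $\xi=0$. By (8), $h_1\ne0$ on $[\frac23,2]$. For $a\ge\frac23$, the number $a+g_2$ is the weighted mean of $2a^3/V>0$ and $a^2/(2a-1)\ge1$, with weights $V^2$ and $21^2(2a-1)^2$. It is therefore at least $1$ for $a\ge2$. On $[\frac23,2]$,

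$$V-7(2a-1)=(3a-2)(a-4)\le0,$$

so the second weight is at least nine times the first, and $a+g_2\ge0.9$.

By (9), $a+g_2\ge a+h_2-|h_1|/2\to\infty$ as $a\to\infty$, uniformly for $|\xi|\le1$. Continuity on the remaining compact range of $a$ completes the proof. □

## 4 Lower bounds for the convergence rate

In this section $C$, $c>0$ and the constants in $O(\cdot)$ depend only on $K$ and the numbers in (4). We choose $\varepsilon>0$ small in terms of these constants, define $b$ by $b^{\min\{\kappa,m\}}=\varepsilon^2$, and set

$$\mathcal K=\{x\in\mathcal W: r\le b,\ |s|\le\varepsilon,\ |\chi|\le\varepsilon\},\qquad Z=\{x\in\mathcal K:|\xi|\le\xi_0,\ |a|\le\tfrac12\}.$$

On $\mathcal K$ we have $r^\kappa,r^m\le\varepsilon^2$ and $|z|\le C\varepsilon r$, and both $\|w\|$ and $\|x\|$ equal $(1+O(\varepsilon))r$. On $\mathcal K\setminus Z$ we have $|G|\ge c$.

Let $d$ be the LM step for (7) at $x\in\mathcal K$, with any $\lambda\ge0$. It lies in the span of $\nabla r,\nabla s,\nabla u$, so it is determined by

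$$\rho=\frac{K\nabla r^Td}{r},\qquad \sigma_1=K\nabla s^Td=:r^me_1,\qquad \sigma_2=\frac{K\nabla u^Td}{r}=:r^{N-1}e_2 .$$

Write $|\sigma|=|\sigma_1|+|\sigma_2|$.

**Lemma 3** *There is a constant $L\ge2$ such that the following hold for all $x\in\mathcal K$ and $\lambda\ge0$.*

*(a) $|\rho|\le1/q+C\varepsilon$, $\ |\sigma|\le C\varepsilon$, $\ |e_1|\le C(1+|\xi|)$ and $|e_2|\le C(1+|\xi|+|a|)$.*

*(b) If $x\notin Z$, then*

$$e_i=\tau_0\tilde h_i+\tau_i\tilde g_i\quad(i=1,2),\qquad \tilde h=h+\rho f,\quad \tilde g=T\tilde h, \tag{10}$$

*where $|f_1|\le C(1+|\xi|)$ and $|f_2|\le C|a|$. The weights $\tau_0,\tau_1,\tau_2$ are nonnegative, their sum is at most $1$, and $\tau_1\le r^m\tau_2$. With $\tau=\tau_0+\tau_2$,*

$$|\rho|\le Cr^m+C\varepsilon|\sigma|,\qquad |\rho|+|\sigma|\le C\varepsilon\tau. \tag{11}$$

*(c) If $|\xi|\ge L$, then $0\le-\sigma_1/s\le3/2$. If $|a|\ge L(1+|\xi|)$, then $\tau/4\le-\sigma_2/\chi\le2/5$.*

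**Proof** If $G=0$, then $x\in Z$, $e=0$ and $-1/q\le\rho\le0$, so the lemma holds. Let $G\ne0$.

By orthogonality and (6), $\|Kd\|^2=\omega_0\rho^2+\omega_1e_1^2+\omega_2e_2^2$, where

$$\omega_1/\omega_0=(1+O(\varepsilon))r^{2m},\qquad \omega_2/\omega_0=r^{2N-2}.$$

Put $\beta=r^{4\kappa K}$ and $Y=(1+p\rho)G+G'\big(e-\rho(m\xi,Na)^T\big)$. Differentiating (7) gives

$$\|F+Jd\|^2=r^{2pK}|G|^{2K-2}\left(|Y|^2+\beta|Y+2\kappa\rho G|^2\right)+r^{2qK}(1+q\rho)^2 .$$

Complete the square in $Y$, use $G=-G'h$, and divide (3) by $(1+\beta)r^{2pK}|G|^{2K-2}$. It follows that $(\rho,e)$ minimizes

$$|G'(e-h-\rho f)|^2+A\rho^2+B(1+q\rho)^2+\mu_0\rho^2+\mu_1e_1^2+\mu_2e_2^2. \tag{12}$$

Here $(\mu_0,\mu_1,\mu_2)$ is a nonnegative multiple of $(\omega_0,\omega_1,\omega_2)$, and

$$f=\Big(p+\frac{2\kappa\beta}{1+\beta}\Big)h+\binom{m\xi}{Na},\qquad A=\frac{4\kappa^2\beta|G|^2}{(1+\beta)^2},\qquad B=\frac{r^{2K(q-p)}}{(1+\beta)|G|^{2K-2}} .$$

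The bounds on $f$ follow from (8).

Minimality in $e$ gives $(M+\operatorname{diag}(\mu_1,\mu_2))e=M\tilde h$. Cramer's rule yields (10) with

$$\tau_0=\frac{\det M}{D},\quad \tau_1=\frac{\mu_2M_{11}}{D},\quad \tau_2=\frac{\mu_1M_{22}}{D},\qquad D=\det M+\mu_2M_{11}+\mu_1M_{22}+\mu_1\mu_2 .$$

We have $1\le M_{11}\le M_{22}$, $\mu_2\le r^m\mu_1$ and $\mu_2\le\mu_0$. Hence $\tau_1\le r^m\tau_2$ and

$$1=\tau_0+\tau_1+\tau_2+\tau_2\mu_2/M_{22}\le(2+\mu_0)\tau. \tag{13}$$

By (8)–(10),

$$|e_1|\le C\tau(1+|\rho|)(1+|\xi|),\qquad |e_2|\le C\tau(1+|\rho|)(1+|\xi|+|a|),$$

and so $|\sigma|\le C\varepsilon\tau(1+|\rho|)$.

The first term of (12) is constant along the direction $(1,f)$ in the variables $(\rho,e)$. Minimality along this direction gives

$$(A+q^2B+\mu_0)\rho=-qB-\mu_1e_1f_1-\mu_2e_2f_2 .$$

Since $r^m|f_1|$ and $r^{N-1}|f_2|$ are $O(\varepsilon)$, we obtain

$$|\rho|\le\eta+C\varepsilon|\sigma|,\qquad \eta:=\frac{qB}{A+q^2B+\mu_0}\le\frac1q. \tag{14}$$

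As $q>1$, the last two estimates give $|\rho|\le1$, and (a) follows.

If $x\notin Z$, then $A\ge c\beta$, and $B\le C\beta r^{2m}$ by (4). Using (13),

$$\eta\le\frac{C\beta r^{2m}}{\beta+\mu_0}\le\frac{Cr^{2m}}{1+\mu_0}\le Cr^{2m}\tau .$$

This proves (11).

In both cases of (c) we have $x\notin Z$, so $\rho=O(\varepsilon)$. If $|\xi|\ge L$, then (9) shows that $-\tilde h_1/\xi$ and $-\tilde g_1/\xi$ differ by $O(1/L+\varepsilon)$ from $W/V\in(\frac13,1]$ and from $1$, respectively. If $|a|\ge L(1+|\xi|)$, then $-\tilde h_2/a$ and $-\tilde g_2/a$ both equal $\frac13+O(1/L+\varepsilon)$. For large $L$, (c) follows from (10). □

Now let $x^+=x+tKd$ with $t\in[0,1]$. A superscript $+$ denotes a value at $x^+$. Put

$$\ell=t(|\rho|+|\sigma|),\qquad \Gamma=2q/(q-1).$$

**Lemma 4** *For $x\in\mathcal K$ we have $x^+\in\mathcal W$ and*

$$1/\Gamma\le r^+/r\le\Gamma,\qquad |\log(r^+/r)|\le C\ell, \tag{15}$$

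$$s^+=s+(1+O(\varepsilon+\ell))\,t\sigma_1,\qquad \chi^+=\chi+t\sigma_2+O(\varepsilon\ell), \tag{16}$$

$$r^{1+\kappa}(c\ell^2-Ct^2\sigma_2^2)\le u^+-u-tr\sigma_2\le Cr^{1+\kappa}\ell^2. \tag{17}$$

*If moreover $|\xi|,|a|\le H$ and $a^+<2$, then, with a constant $C_H$ depending also on $H$,*

$$\ell\le C_Hr^{2m},\qquad t|e_1|+|\xi^+-\xi|\le C_Hr^m,\qquad a^+\ge a+te_2-C_Hr^m. \tag{18}$$

**Proof** Let $y=(y_w,y_z)=x^+-x$. By (6),

$$\|y\|=(1+O(\varepsilon))\,tr\,(\rho^2+\sigma_1^2+\sigma_2^2)^{1/2}.$$

Thus $r\ell/2\le\|y\|\le2r\ell$, and $\|y\|\le(1/q+C\varepsilon)r$ by Lemma 3(a). Since $\nabla u=(0,1)+O(r^\kappa)$,

$$|y_z|\le tr|\sigma_2|+Cr^\kappa\|y\|\le C\varepsilon r. \tag{19}$$

On the segment $[x,x^+]$ we therefore have $|z|\le C\varepsilon r(x)$, and $\|w\|/r(x)$ differs from $1$ by at most $1/q+C\varepsilon$. So the segment lies in $\mathcal W$, and (15) follows from (5) and (6).

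On this segment $\nabla^2u=O(r^{\kappa-1})$. The $ww$-block of $\nabla^2u$ has the eigenvalues

$$\kappa(1+\kappa)\operatorname{Re}\zeta^{\kappa-1}\quad\text{and}\quad(1+\kappa)\operatorname{Re}\zeta^\kappa/\|w\|,$$

both at least $cr^{\kappa-1}$. Hence $y^T\nabla^2u\,y\ge r^{\kappa-1}(c\|y\|^2-Cy_z^2)$. Taylor's formula and (19) give (17). Dividing by $r^+$ and using (15) gives the formula for $\chi^+$.

Both $w$ and $y_w$ lie in the plane containing $w$ and the $w_4$-axis. In this plane $s=\sin\vartheta$, where $\vartheta$ is a polar angle. If $y'$ and $y''$ are the radial and angular components of $y_w$, then

$$t\sigma_1=\frac{y''\cos\vartheta}{\|w\|},\qquad \vartheta^+-\vartheta=\arctan\frac{y''}{\|w\|+y'} .$$

Here $\vartheta,\vartheta^+=O(\varepsilon)$, $y'=O(r\ell)$ and $\|w\|+y'\ge cr$. This gives the formula for $s^+$.

Under the last hypotheses, $|u|$, $r|\sigma_2|$ and $u^+$ are at most $C_Hr^N$. The left inequality in (17) then gives $\ell^2\le C_Hr^{N-1-\kappa}=C_Hr^{4m}$. The rest of (18) follows from $t|e_1|\le\ell/r^m$ and (15)–(17). □

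We call a step a *jump* if $x\in Z$ and $a^+\ge2$. All other steps are controlled by the function $\Psi=|s|+|\chi|$.

**Lemma 5** *Let $x\in\mathcal K$. Then $|s^+|\le\varepsilon$, $|\chi^+|\le\varepsilon$ and*

$$|s^+|\le\max\{|s|,Cr^m\}. \tag{20}$$

*If the step is not a jump, then*

$$\Psi^+\le\Psi-\ell/10+Cr^m. \tag{21}$$

**Proof** Let $x\in Z$. Then $|e|\le C$, so $|s^+|\le Cr^m$ and $|\chi^+|\le Cr^\kappa$ by Lemma 4. Both are at most $\varepsilon$. If the step is not a jump, then (17) and (18) give $\ell\le Cr^{2m}$ and $\Psi^+\le Cr^m$, which implies (21).

Let $x\notin Z$, so that $\ell\le C\varepsilon t\tau$ by (11). If $|\xi|<L$, then $|s|$, $|\sigma_1|$ and $|s^+|$ are $O(r^m)$. If $|\xi|\ge L$, then Lemma 3(c) and (16) give $s^+=(1-\theta)s$ with

$$\theta=(1+O(\varepsilon))\,t|\sigma_1/s|\in[0,\tfrac53].$$

On this interval $|1-\theta|\le1-\theta/5$. In both cases (20) holds, so $|s^+|\le\varepsilon$, and

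$$|s^+|\le|s|-t|\sigma_1|/6+Cr^m. \tag{22}$$

If $|a|<L(1+|\xi|)$, then $|\chi|$ and $|\sigma_2|$ are at most $Cr^{N-1-m}\le Cr^m$. Otherwise $|\chi+t\sigma_2|=|\chi|-t|\sigma_2|$ by Lemma 3(c). In both cases (16) gives

$$|\chi^+|\le|\chi|-t|\sigma_2|+C\varepsilon\ell+Cr^m. \tag{23}$$

By (11), $\ell\le(1+C\varepsilon)t|\sigma|+Cr^m$. Adding (22) and (23) now proves (21).

It remains to bound $\chi^+$. If $|\chi|\le\varepsilon/2$, then (23) gives $|\chi^+|\le\varepsilon/2+C\varepsilon^2\le\varepsilon$. If $|\chi|>\varepsilon/2$, then $|a|\ge L(1+|\xi|)$, and Lemma 3(c) and (16) give

$$|\chi^+|\le|\chi|-t\tau|\chi|/4+C\varepsilon^2t\tau\le|\chi|. \qquad □$$

Next we show that jumps are rare.

**Lemma 6** *There is $c_1>0$ with the following property. Let $x_i,\dots,x_l$, $l>i$, be consecutive iterates of Algorithm 1 that lie in $\mathcal K$ and satisfy $R/(2\Gamma)\le r_k\le2\Gamma R$. If the step from $x_i$ is a jump and $x_l\in Z$, then $l-i\ge c_1R^{-m}$.*

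**Proof** We may assume that $x_k\notin Z$ for $i<k<l$. Suppose that $l-i<c_1R^{-m}$.

First we bound the scaled variables. By (20), $|s_k|\le CR^m$, so $|\xi_k|\le C$ for $i\le k\le l$. Let $i<k<l$. If $|a_k|<L(1+|\xi_k|)$, then Lemma 3(a) and (17) give $u_{k+1}\ge-CR^N$. Otherwise $t\sigma_2=-\theta\chi_k$ with $\theta\in[0,\frac25]$, and (17) gives

$$u_{k+1}\ge(1-\theta)u_k-C\varepsilon\theta|u_k|\ge\min\{u_k,u_k/2\}. \tag{24}$$

Since $u_{i+1}>0$, it follows that $a_k\ge-C$ throughout.

Let $j$ be the last index in $\{i+1,\dots,l-1\}$ with $a_j\ge2$. Either $a_j<L(1+|\xi_j|)$, or $u_j\le2u_{j+1}$ by (24). As $a_{j+1}<2$, we get $a_j\le C$ in both cases. Thus (18) applies, with a fixed $H$, to all steps with $j\le k<l$. Since $|\xi_l|\le\xi_0$, for small $c_1$ we obtain

$$|\xi_k|\le\xi_0+Cc_1\le2\xi_0\qquad(j\le k\le l).$$

Consider one of these steps, and suppose that $a=a_k\ge\frac23$. Because $\rho=O(\varepsilon)$ and $\xi,a$ are bounded, $\tilde h-h$ and $\tilde g-g$ are $O(\varepsilon)$. Lemma 2 gives $a+\tilde g_2\ge\frac45$.

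If $a\ge2$, then also $a+\tilde h_2\ge\frac45$. By (10), $a+te_2$ is a convex combination of $a$, $a+\tilde h_2$ and $a+\tilde g_2$, so it is at least $\frac45$.

If $a<2$, then $|\tilde h_1|\ge c_0/2$, and (10) and (18) give

$$t\tau_0\,c_0/2\le t|e_1|+\tau_1|\tilde g_1|\le CR^m .$$

Consequently,

$$a+te_2=(1-t\tau_2)a+t\tau_2(a+\tilde g_2)+t\tau_0\tilde h_2\ge\min\{a,\tfrac45\}-CR^m .$$

In both cases, (18) yields $a_{k+1}\ge\min\{a_k,\frac45\}-CR^m$. For small $c_1$, induction from $k=j$ gives $a_l\ge\frac45-Cc_1\ge\frac23$. This contradicts $x_l\in Z$. □

**Lemma 7** *Suppose that a $C^1$ map vanishes at $0$ and agrees with (7) at all small $x\neq0$ with $|z|<\|x\|/4$. Then $0$ is $(m,K)$-slow.*

**Proof** We claim that there is $c_2\in(0,c_1]$ such that, whenever $x_i\in\mathcal K$ and $R:=r_i\le b/(2\Gamma)$,

$$x_k\in\mathcal K\quad\text{and}\quad R/(2\Gamma)\le r_k\le2\Gamma R\qquad\text{for }i\le k\le i+c_2R^{-m}. \tag{25}$$

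Suppose that this holds for the indices $i,\dots,k-1$. By Lemma 6, at most one of the steps from $x_i,\dots,x_{k-1}$ is a jump. The other steps form at most two runs of consecutive steps, each starting with $\Psi\le2\varepsilon$. Summing (21) shows that their values of $\ell$ add up to at most $40\varepsilon+Cc_2$. By (15),

$$|\log(r_k/R)|\le\log\Gamma+C(\varepsilon+c_2)\le\log(2\Gamma)$$

when $\varepsilon$ and $c_2$ are small. Lemma 5 now gives $x_k\in\mathcal K$, which proves (25).

Take $b_1=b/(4\Gamma)$ and

$$\mathcal C=\{x:\ |w_4|+|z|<\varepsilon\|x\|/4\}.$$

Then $\mathcal C\cap N(0,b_1)\subset\mathcal K$, and (25) with $i=0$ gives property (i).

If the run stays in $N(0,b_1)$, it stays in $\mathcal K$ by Lemmas 4 and 5. Suppose that $r_k<r_0/(2\Gamma)$, and let $i<k$ be the last index with $r_i>2\Gamma r_k$. Then $r_i\le2\Gamma^2r_k$ by (15), and $k-i>c_2r_i^{-m}$ by (25). Hence $r_k\ge ck^{-1/m}$, which gives property (ii). □

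We now choose the exponents in (4) in two ways to obtain the main theorems.

**Theorem 8** *Let $m\ge1$ be odd and let $K\ge1$ be an integer. There is a polynomial map $F:\mathbb R^5\to\mathbb R^5$ for which $0$ is an isolated, $(m,K)$-slow solution and Assumption 1 holds at $0$ with*

$$v=1,\qquad \gamma=\frac1{K(13m+9)} .$$

**Proof** Take $\kappa=1$, $N=4m+2$, $p=3N$ and $q=13m+9$. Then (4) holds, and

$$r^2=(1-2z)^2\|w\|^2,\qquad rs=(1-2z)w_4,\qquad u=z+\|w\|^2-z^2$$

are polynomials. Moreover,

$$P=u(r^{2N}+u^2)+\mathrm i\left[r^{3m+1}(rs)(r^{2N}+u^2)+21\,r^Nu\,(r^N-u)\right].$$

The numbers $N$, $3m+1$ and $q$ are even, so (7) defines a polynomial map. Near $0$ we have $|r+\mathrm iu|\ge\|x\|/2$, and therefore

$$\|F(x)\|\ge\max\{|u|^{3K},|r|^{qK}\}\ge c\|x\|^{qK}.$$

Thus $0$ is isolated and Assumption 1 holds. Lemma 7 completes the proof. □

**Theorem 9** *Let $v\in(0,1]$, $0<\gamma<1/(1+v)$ and $0<m<(1/\gamma-1-v)/13$. There is a semialgebraic $C^1$ map $F:\mathbb R^5\to\mathbb R^5$ for which $0$ is an isolated, $(m,1)$-slow solution and Assumption 1 holds at $0$ with these $\gamma$ and $v$.*

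**Proof** After increasing $m$ slightly, we may choose rational $m,\kappa,p,q$ satisfying (4), with $\kappa$ small and

$$p\ge1+v+3(N-1),\qquad q\le1/\gamma .$$

Let $\hat F$ be the map (7) with $K=1$. Its components are linear combinations of terms $r^\alpha s^i\chi^j$ with $\alpha\ge p-3(N-1)\ge1+v$. On $\mathcal W$, the $k$th derivatives of $r$ are $O(\|x\|^{1-k})$, and those of $s$ and $\chi$ are $O(\|x\|^{-k})$. Hence

$$\|D^k\hat F(x)\|\le C\|x\|^{1+v-k},\qquad k=0,1,2. \tag{26}$$

Let $\psi_0:\mathbb R\to[0,1]$ be a piecewise polynomial $C^2$ function equal to $1$ on $[-\frac14,\frac14]$ and to $0$ outside $[-\frac12,\frac12]$. Define

$$\psi(x)=\psi_0(z/\|x\|)\,\psi_0(\|x\|/b_0),\qquad F=\psi\hat F+(1-\psi)(0,0,\|x\|^q),\qquad F(0)=0 .$$

This map is semialgebraic, is $C^2$ away from $0$, and satisfies (26) near $0$.

If $\|x-y\|\le\|x\|/2$, the case $k=2$ of (26) gives Assumption 1(b). Otherwise the case $k=1$ gives it. The last component of $F$ is at least $c\|x\|^q$, so $0$ is isolated and Assumption 1(a) holds. Lemma 7 completes the proof. □

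**Remark 2** For a run with nonincreasing $\|F_k\|$, such as a run of the line search algorithm of [3], the proviso in property (ii) holds automatically when $x_0$ is close enough to $0$. Indeed, by (15) a step multiplies $\|x_k\|$ by at most a constant, and the error bound then gives $\|x_{k+1}\|\le C\|F_0\|^\gamma$.

## 5 An attainable convergence rate

For comparison we give an upper bound for one simple parameter. The argument is of the usual Łojasiewicz type; compare [8].

**Theorem 10** *Let $F$ be semialgebraic and satisfy Assumption 1 at an isolated solution $x_*$, with $\gamma\le1/(1+v)$. Put $\varsigma=(1-\gamma(1+v))/v$. If $\mu$ is large enough and $x_0$ is close enough to $x_*$, then Algorithm 1 with*

$$\alpha_k=1,\qquad \lambda_k=\mu\|F_k\|^{2-2\gamma-\varsigma},$$

*stopped if $F_k=0$, satisfies*

$$\|F_{k+1}\|\le(1-c\|F_k\|^\varsigma)\|F_k\|. \tag{27}$$

*Thus $\|F_k\|$ converges linearly if $\varsigma=0$, and $\|x_k-x_*\|\le Ck^{-\gamma/\varsigma}$ if $\varsigma>0$.*

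**Proof** Let $x_*=0$. We first show that, for each $x\ne0$ near $0$, there is a vector $y$ with

$$\|y\|\le2\|x\|,\qquad \|F(x)+J(x)y\|\le\|F(x)\|/2. \tag{28}$$

Suppose not. Then the semialgebraic set of points without such a $y$ accumulates at $0$. By the curve selection lemma [18], there is a continuous semialgebraic arc $x(t)$ with $x(0)=0$ that lies in this set for $t>0$. The Puiseux expansions of $x(t)$ and $F(x(t))$ have leading orders $i$ and $j$ with $0<i\le j<\infty$, because $F$ is Lipschitz and $0$ is an isolated solution. Then $y=-tx'(t)/j$ satisfies (28) for small $t$, a contradiction.

Write $E=\|F(x)\|$ and $\Pi=E^2-\varphi(d)=\|Jd\|^2+\lambda\|d\|^2$. For $\theta\in[0,1]$, (28) and the error bound give

$$\Pi\ge E^2-\varphi(\theta y)\ge E^2\left(\theta/2-C\mu\theta^2E^{-\varsigma}\right).$$

Taking $\theta=E^\varsigma/(4C\mu)$ yields $\Pi\ge E^{2+\varsigma}/(16C\mu)$. Since $\|d\|^2\le\Pi/\lambda$, the definition of $\varsigma$ gives

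$$\frac{E\|d\|^{1+v}}{\Pi}\le E\,\lambda^{-(1+v)/2}\,\Pi^{-(1-v)/2}\le C'\mu^{-v},$$

with $C'$ independent of $\mu$. For large $\mu$, Assumption 1(b) therefore gives

$$\|F(x+d)\|\le\sqrt{E^2-\Pi}+C\|d\|^{1+v}\le E-\frac{\Pi}{4E}.$$

This is (27). The iterates remain near $0$, by the error bound and the estimate $\|d\|^2\le E^{2\gamma+\varsigma}/\mu$. For $\varsigma>0$, (27) implies $\|F_k\|^{-\varsigma}\ge c\varsigma k$, and the error bound gives the stated rate. □

**Corollary 11** *Fix $\gamma,v\in(0,1]$ and $K=1$. Consider all semialgebraic maps that satisfy Assumption 1 at an isolated solution $x_*$.*

*(a) The following statement holds if and only if $\gamma\ge1/(1+v)$. For each such map there are $C>0$ and $\varrho\in(0,1)$ such that, from every $x_0$ near $x_*$, some run of Algorithm 1 satisfies $\|F_k\|\le C\varrho^k\|F_0\|$ for all $k$.*

*(b) Let $\Delta=1/\gamma-1-v>0$. For each such map, suitable parameters give $\|x_k-x_*\|\le\mathrm{tol}$ within $O(\mathrm{tol}^{-\Delta/v})$ iterations, uniformly for $x_0$ near $x_*$. This statement becomes false if $\Delta/v$ is replaced by any number smaller than $\Delta/13$.*

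**Proof** An error bound with one exponent implies the bound with every smaller exponent. So the positive statements follow from Theorem 10.

For the negative ones, take $F$ from Theorem 9 with $m$ close to $\Delta/13$, and let $x_0\to0$ in $\mathcal C$. Property (i), with $\|x_0\|=2\,\mathrm{tol}/c$, shows that the number of iterations is at least of order $\mathrm{tol}^{-m}$. This proves (b). Property (i) also gives $\|F_k\|\ge c'\|x_0\|^q$ for $k=\lfloor c\|x_0\|^{-m}\rfloor$, which contradicts the estimate in (a). □

## 6 Conclusion

With a prescribed bound on the step sizes, no choice of the LM parameter gives local linear convergence for all polynomial systems with an isolated solution. For semialgebraic maps with an isolated solution and step sizes in $[0,1]$, the value $\gamma=1/(1+v)$, at which the superlinear analysis of [3] stops, is also the exact threshold for a guaranteed linear rate. Below it, the best parameters can improve the complexity exponent of the simple choice in Theorem 10 by a factor of at most $13/v$.

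The results do not cover unbounded step sizes, scaling matrices other than the identity, or inexact and multi-step variants. We have not determined the exact complexity exponent. For polynomial maps, Theorem 8 reaches $\gamma=1/22$, and the largest $\gamma$ for which such an example exists remains open.
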